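\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Efficient estimation of rational functions in any dimension:\\ A partial Minimum Expected Loss approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Plug-in estimates of a rational function fail near its poles, and they fail when there are many parameters. We construct an explicit estimator that is efficient under both difficulties at once. In the normal model with Zellner's weighted quadratic loss, its risk is within a factor $1+o(1)$ of the Bayes risk, simultaneously for all priors obtained by Gaussian smoothing at a scale that is large relative to the noise. The bound is non-asymptotic, and its constant depends on the function only through its degree: there is no restriction on the dimension, the strength of identification, or the singularities of the denominator. We determine the exact exponent of the remainder. The estimator applies the flat-prior Minimum Expected Loss (MELO) rule in as few as two data-selected directions, and removes bias in all others. This focusing is necessary. In high dimension, no posterior chosen without reference to the function of interest has the same property.
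\end{abstract}

\section{Introduction}

Many of the numbers that an empirical study is meant to deliver are ratios $g(\theta)=l(\theta)/m(\theta)$ of polynomials in the parameters of a model. Structural coefficients, long-run multipliers, variance shares and optimal input levels all have this form. Substituting an estimate for $\theta$ can fail in two ways. When the denominator is weakly determined, the ratio is erratic, and its risk is typically infinite. When there are many parameters, small biases accumulate and overwhelm the standard error.

\citet{RC} argued that estimation should be organized around $g$ itself. Following \citet{Z78}, they minimize the posterior mean of the loss $(m(\theta)a-l(\theta))^2$ under a diffuse prior, which gives the Minimum Expected Loss (MELO) estimator. Their asymptotic theory concerns a fixed function at a regular point, where MELO and plug-in are equivalent. The advantage of MELO in noisy problems is documented by simulation. This leaves the main question open: is MELO the best that can be done for a rational function, and if it is not, what is?

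We answer this question for the normal model in any dimension. The difficulty is that the two failures call for opposite corrections. With $x\sim\N(\theta,1)$, the flat posterior replaces $\theta^2$ by $x^2+1$, which is the right correction at a pole of $1/\theta^2$. Unbiased estimation replaces it by $x^2-1$, which is the right correction when many such terms are added. Our estimator, the \emph{partial MELO}, uses the first correction in the $k$ directions along which the estimated denominator is most curved, and the second in all other directions.

The main result, Proposition \ref{main}, says that $k=2$ is already enough for efficiency. Average the risk over a normal neighborhood of any point, $\tau$ standard errors wide in each coordinate. Then the partial MELO comes within a factor
\[
1+\tau^{-2(1-1/k)+o(1)}
\]
of the best estimator designed for that particular neighborhood. This holds uniformly over the center, the dimension, and all rational functions of a given degree. The exponent is exact for every $k\ge2$, and no estimator can improve on $1+\tau^{-2}$. We also prove a dimension-free risk bound at every parameter value, and allow for an estimated covariance matrix.

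The ordinary MELO has a definite limit. With $L$ parameters, it is uniformly efficient if and only if $L=o(\tau^2)$. Beyond this threshold every posterior that ignores the function of interest fails, whether it comes from a fixed, hierarchical or empirical prior. Thus the principle of focusing on $g$ must be applied to the posterior as well as to the loss.

The frequentist study of this loss goes back to the control problem, in which the estimation error is affine in $\theta$. \citet{Zaman}, \citet{BBZ} and \citet{Berliner} obtained complete class, admissibility and minimaxity results for it. \citet{MPW} treat several targets, and bound the worst-case risk of the flat-prior rule. For nonlinear functions in growing dimension, \citet{KZ} proved efficiency of iterated bias reduction under H\"older smoothness. \citet{CK} reach dimensions within logarithmic factors of the sample size for analytic functions, without normality. These two papers use a pointwise notion of efficiency and require bounds on the derivatives of $g$, which rules out poles. \citet{BN} show that regular estimation is impossible near points where the gradient vanishes, which is one reason to use average risk as the criterion. The failure of the flat prior for a sum of squares is due to \citet{Stein}, and \citet{BR} and \citet{RBGK} showed that a single estimate or posterior cannot serve all functionals in nonparametric models. Proposition \ref{unfocused} is a finite-sample result of the same kind. Finally, our proof uses two theorems of \citet{K14,K17} on Gaussian polynomials. The device of linearizing a non-singular decomposition at a small scale is also Kane's, and was developed further by \citet{DKKLZ}. To our knowledge, no efficiency theorem that is uniform over both dimension and singularities has been available.

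Section \ref{theory} defines the estimator and states the main results. Section \ref{exercises} shows by exact calculation that they are sharp. Section \ref{apps} treats regression and instrumental variables, and Section \ref{conclusion} concludes. Proofs are in the Appendix.

\section{Theoretic framework}\label{theory}

The target is $g(\theta)=l(\theta)/m(\theta)$, $\theta\in\R^L$. The loss of an action $a\in\R$ is
\begin{equation}\label{loss}
\mathcal L(\theta,a)=\big(m(\theta)a-l(\theta)\big)^2,
\end{equation}
which equals $m(\theta)^2(a-g(\theta))^2$ away from the poles. Vector targets with diagonal weights, as in \citet{RC}, are handled one component at a time. We write $R(\theta,\delta)$ for the risk of an estimator $\delta$, and
\[
r(\pi,\delta)=\int R(\theta,\delta)\,\pi(d\theta),\qquad r^*(\pi)=\inf_\delta r(\pi,\delta).
\]

\subsection{Assumptions}

\subsubsection*{A. Likelihood}
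We observe $\hat\theta\sim\N(\theta,\Sigma)$, where $\Sigma$ is positive definite. It is known, except in Proposition \ref{estimated}.

\subsubsection*{B. Objective function}
The functions $l$ and $m$ belong to the space $\cP$ of real polynomials on $\R^L$ of degree at most $d$, where $d\ge1$, and $m$ is not the zero polynomial.

\subsubsection*{C. Priors used for comparison}
For $\tau\ge1$, the class $\Pi_\tau$ consists of the convolutions $\mu*\N(0,\tau^2\Sigma)$, where $\mu$ is any probability measure on $\R^L$.

\medskip
The estimator will use neither $\mu$ nor $\tau$. In a regression, $\Pi_\tau$ is the class of all location mixtures of the $g$-priors of \citet{Z86}. If the sample has size $N$ and the smoothing carries the information of $N_0$ observations, then $\tau^2=N/N_0$.

A large $\tau$ does not remove weak identification from the problem. For $g=1/\theta$, $\Sigma=1$ and $\pi=\N(0,\tau^2)$, the Bayes risk is of order $1/\tau$, and it comes from values of $\theta$ within a bounded number of standard errors of the pole. To attain it, an estimator must behave correctly there.

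\subsection{The partial MELO estimator}

Equip $\cP$ with the Fischer inner product
\[
\langle P,Q\rangle=\sum_\alpha\frac{\partial^\alpha P(0)\,\partial^\alpha Q(0)}{\alpha!},
\]
which is invariant under rotations. Let $\Delta$ be the Laplacian, and let $\Delta_V$ be the Laplacian along a subspace $V$. Their exponentials are finite sums on $\cP$. If $Z$ is standard normal, then $e^{t\Delta/2}P(w)=EP(w+\sqrt t Z)$ for $t\ge0$, and the Hermite expansion gives
\begin{equation}\label{hermite}
E[P(Z)Q(Z)]=\langle e^{\Delta/2}P,e^{\Delta/2}Q\rangle .
\end{equation}

Fix an integer $k\ge0$. The estimator is computed in three steps.
\begin{enumerate}
\item For $p\in\{l,m\}$, form the polynomial
\[
J_p=e^{-\Delta/2}\big[p(\hat\theta+\Sigma^{1/2}\,\cdot\,)\big].
\]
Its coefficients are unbiased for those of $p(\theta+\Sigma^{1/2}\,\cdot\,)$.
\item Form the curvature matrix $S_{ij}=\sum_a\langle\partial_i\partial_aJ_m,\partial_j\partial_aJ_m\rangle$. Let $V$ be a subspace of dimension at most $k$ on which $S$ has the largest trace, for instance the span of $\min(k,L)$ leading eigenvectors. Ties may be broken in any measurable way.
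\item Set $A_p=e^{\Delta_V}J_p$ and
\begin{equation}\label{estimator}
\hat\omega_k=\frac{\langle A_l,A_m\rangle}{\langle A_m,A_m\rangle}.
\end{equation}
\end{enumerate}
The denominator is positive, because $p\mapsto A_p$ is invertible. If $V=\R^L$, then \eqref{hermite} shows that \eqref{estimator} is the flat-prior MELO, $E[lm\mid\hat\theta]/E[m^2\mid\hat\theta]$. In general, $A_p$ is obtained by applying the flat-prior smoothing $e^{\Delta_V/2}$ along $V$ and the bias correction $e^{-\Delta_{V^\perp}/2}$ along its complement.

\begin{proposition}[Efficiency in every dimension]\label{main}
Let $k\ge2$ and $0<\gamma<1-1/k$. There is a constant $C$, depending only on $d$, $k$ and $\gamma$, such that under \textbf{A} to \textbf{C},
\[
r(\pi,\hat\omega_k)\le\big(1+C\tau^{-2\gamma}\big)\,r^*(\pi)
\]
for all $L$, $\Sigma$, $l$, $m$, all $\tau\ge1$ and all $\pi\in\Pi_\tau$.
\end{proposition}
Proof: See Appendix \ref{pf:main}.

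\medskip
The reason a fixed $k$ suffices is geometric. At the scale of the sampling error, a polynomial is with overwhelming probability close to a function of boundedly many linear coordinates. We show that the posterior then acts as a flat posterior in those coordinates and as a bias correction in the rest. Moreover, points at which the denominator is singular in three or more directions have probability at most about $\tau^{-3}$. The normalized Bayes risk is at least of order $\tau^{-2}$, so such points do not matter to first order.

Averaging does not conceal bad behavior at particular parameter values.

\begin{proposition}[Risk at every point]\label{pointwise}
Under \textbf{A} and \textbf{B}, for every $k\ge0$ and every $\theta$,
\[
R(\theta,\hat\omega_k)\le C(d,k)\,\min_{a\in\R}\big\|(l-am)(\theta+\Sigma^{1/2}\,\cdot\,)\big\|^2 .
\]
\end{proposition}
Proof: See Appendix \ref{pf:pointwise}.

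\medskip
If $m(\theta)\ne0$, take $a=g(\theta)$ and divide by $m(\theta)^2$. This bounds the ordinary mean squared error. The linear part of the polynomial contributes the delta-method variance, and the parts of higher degree give the price of curvature.

The subspace $V$ depends on the function being estimated. To see that some such dependence is needed, let $\mathcal Q(\cdot\mid\hat\theta)$ be any data-dependent probability distribution on $\R^L$, and define
\[
\hat\omega_{\mathcal Q}=\int lm\,d\mathcal Q\Big/\int m^2\,d\mathcal Q .
\]
This includes the MELO under every prior, as well as every plug-in estimator. We allow $\mathcal Q$ to depend on $\tau$, but not on $l$ or $m$. An estimator that is undefined with positive probability is assigned infinite risk.

\begin{proposition}[The limit of unfocused posteriors]\label{unfocused}
Under \textbf{A} to \textbf{C}:
\begin{enumerate}
\item[(a)] If $d\ge2$, then every $\mathcal Q$ satisfies
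\[
\sup_{l,m}\ \sup_{\pi\in\Pi_\tau}\frac{r(\pi,\hat\omega_{\mathcal Q})}{r^*(\pi)}\ge1+\frac{L}{4\tau^2},
\]
where the suprema are over problems with $0<r^*(\pi)<\infty$.
\item[(b)] If $\mathcal Q=\N(\hat\theta,\Sigma)$ and $L\le\tau^2$, then for all $l$, $m$ and $\pi\in\Pi_\tau$,
\[
r(\pi,\hat\omega_{\mathcal Q})\le\Big(1+C(d)\,\frac{L+\log\tau}{\tau^2}\Big)r^*(\pi).
\]
\end{enumerate}
\end{proposition}
Proof: See Appendix \ref{pf:unfocused}.

\medskip
Hence, for $d\ge2$ and $\tau\to\infty$, a uniformly efficient unfocused posterior exists exactly when $L=o(\tau^2)$, and the flat prior is then one such choice. Proposition \ref{main} has no corresponding restriction.

Finally, $\Sigma$ may be estimated. Below, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ denote the Frobenius and operator norms.

\begin{proposition}[Estimated covariance]\label{estimated}
Let $\hat\Sigma$ be positive definite and independent of $\hat\theta$, with a distribution that does not depend on $\theta$. Let $\tilde\omega_k$ be \eqref{estimator} computed with $\hat\Sigma$. Put
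\[
\Gamma=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I,\qquad \Lambda=1+\|\Gamma\|_F+\|(I+\Gamma)^{-1}\|_{op}.
\]
In the setting of Proposition \ref{main}, there are $C=C(d,k,\gamma)$ and an exponent $n_d$, depending only on $d$, such that
\[
r(\pi,\tilde\omega_k)\le\Big(1+C\,E\big[\Lambda^{n_d}\big(\tau^{-2\gamma}+\|\Gamma\|_{op}^2\big)\big]\Big)r^*(\pi).
\]
Here $r^*(\pi)$ is still the Bayes risk with $\Sigma$ known.
\end{proposition}
Proof: See Appendix \ref{pf:estimated}.

\section{Analytical exercises}\label{exercises}

\subsection{Ratios of quadratics}

Let $d=2$ and $H_p=\Sigma^{1/2}(\nabla^2p)\Sigma^{1/2}$. Then $S=H_m^2$, so $V$ can be taken to be spanned by the eigenvectors of $H_m$ with the $k$ largest absolute eigenvalues. Write $\mathsf P_V$ for the orthogonal projection on $V$, and put
\[
a_p=p(\hat\theta)-\tfrac12\tr H_p+\tr(\mathsf P_VH_p).
\]
With gradients evaluated at $\hat\theta$, the estimator is
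\begin{equation}\label{quadratic}
\hat\omega_k=\frac{a_la_m+\nabla l^T\Sigma\nabla m+\frac12\tr(H_lH_m)}{a_m^2+\nabla m^T\Sigma\nabla m+\frac12\tr(H_m^2)} .
\end{equation}

\subsection{Three test functions}

A linear function, a double pole and a spherical pole show that Proposition \ref{main} is sharp.

\begin{proposition}\label{sharp}
Let $\Sigma=I$ and $\pi_\tau=\N(0,\tau^2I)$.
\begin{enumerate}
\item[(a)] If $l=\theta_1$ and $m=1$, every estimator satisfies $\sup_{\pi\in\Pi_\tau}r(\pi,\delta)/r^*(\pi)\ge1+\tau^{-2}$.
\item[(b)] If $L=1$, $l=1$ and $m=\theta^2$, there is $c>0$ such that $r(\pi_\tau,\hat\omega_0)\ge(1+c)\,r^*(\pi_\tau)$ for all $\tau\ge1$.
\item[(c)] Let $k\ge2$, $L=k+1$, $l=1$ and $m=|\theta|^2-\tau^{2(1-1/k)}$. There is $c_k>0$ such that, for all large $\tau$,
\[
r(\pi_\tau,\hat\omega_k)\ge\big(1+c_k\tau^{-2(1-1/k)}\big)\,r^*(\pi_\tau).
\]
\end{enumerate}
\end{proposition}
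Proof: See Appendix \ref{pf:sharp}.

\medskip
For $d\ge2$ and $k\ge2$, the worst relative excess risk of $\hat\omega_k$ is therefore $\tau^{-2(1-1/k)+o(1)}$. Since $k$ is arbitrary, the smallest worst-case value over all estimators is $\tau^{-2+o(1)}$. To this accuracy, an arbitrary rational function in arbitrary dimension costs no more than a single coordinate. Part (b) shows that the flat-prior directions cannot be dropped altogether.

\section{Applications}\label{apps}

\subsection{Regression with many regressors}

Consider a normal linear regression with $N$ observations and a design $\mathbf X$ of full column rank $L\le N/2$. Put $\nu=N-L$ and use the usual $\hat\Sigma=\hat\sigma^2(\mathbf X^T\mathbf X)^{-1}$. Then $\Gamma=(\chi^2_\nu/\nu-1)I$. Once $N$ exceeds a constant depending on $d$, the moment $E\Lambda^{2n_d}$ is bounded and $E\|\Gamma\|_{op}^4\le C\nu^{-2}$. Proposition \ref{estimated} gives
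\[
r(\pi,\tilde\omega_k)\le\big(1+C\tau^{-2\gamma}+C/N\big)\,r^*(\pi)
\]
for every ratio of polynomials of degree at most $d$ in the coefficients. For unit-information priors, $\tau^2=N$, the relative excess risk is $O(N^{-\gamma})$. The flat-prior MELO has worst-case relative excess risk at least $L/(4N)$, even with known variance.

If $l$ and $m$ are affine, then $H_l=H_m=0$ and \eqref{quadratic} does not depend on $k$. Using $\nu\hat\Sigma/(\nu-2)$ as the covariance estimate, it is the analytical MELO of \citet{RC} for the optimal input problem. The same moment bounds apply, so that estimator is efficient uniformly across its pole. The plug-in estimator in that problem has infinite risk at every $\theta$ with $m(\theta)\neq0$.

\subsection{A structural equation with many instruments}

Let $\theta=(\theta_y,\theta_x)$ collect the reduced-form coefficients of an outcome and an endogenous regressor on $K\ge k$ orthonormal instruments. Standardize the two error variances to one, and let the correlation $\varrho$ be known. The two stage least squares estimand is $g=\theta_y^T\theta_x/|\theta_x|^2$. Formula \eqref{quadratic} becomes
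\[
\hat\omega_k=\frac{a_la_m+2\hat\theta_y^T\hat\theta_x+2\varrho|\hat\theta_x|^2+2\varrho K}{a_m^2+4|\hat\theta_x|^2+2K},
\]
where $a_l=\hat\theta_y^T\hat\theta_x-\varrho(K-2k)$ and $a_m=|\hat\theta_x|^2-(K-2k)$. This is a regularized form of bias-corrected two stage least squares. By Proposition \ref{main}, for $k\ge2$ it is efficient for $g$ in the unrestricted reduced form, uniformly in $K$.

Suppose that the structural restriction $\theta_y=\beta\theta_x$ holds, with $\theta_x\ne0$. Proposition \ref{pointwise} with $a=\beta$ yields
\[
E(\hat\omega_k-\beta)^2\le C(k)\,(1-2\varrho\beta+\beta^2)\,\frac{|\theta_x|^2+2K}{|\theta_x|^4}.
\]
The estimator is thus consistent in mean square when $|\theta_x|^2/\sqrt K\to\infty$, the many-weak-instrument condition of \citet{CS}. The flat-prior MELO is the same formula with $k=K$. If $K\to\infty$ and $|\theta_x|^2=o(K)$, it converges in probability to $\varrho$, whatever the value of $\beta$.

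\section{Concluding remarks}\label{conclusion}

For the loss \eqref{loss}, poles and high dimension can be handled together with no first-order loss of efficiency. The ordinary MELO achieves this up to dimension $o(\tau^2)$. The partial MELO achieves it in every dimension, by confining the flat prior to a few directions selected by the function of interest.

The results assume normal sampling and bounded degree. They do not cover probit odds, or portfolio weights with an unknown covariance matrix. The constant in Proposition \ref{main} inherits the very rapid growth in $d$ of Kane's decomposition, so the bound identifies a rate and is not a useful numerical guarantee. The decomposition enters only the proof, and Propositions \ref{pointwise}, \ref{unfocused} and \ref{sharp} do not use it. We do not know whether the factor $\tau^{o(1)}$ can be removed from the optimal rate.

\section{Appendix}

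\subsection{Preliminaries}

A linear change of parameter reduces every statement to $\Sigma=I$. We write $x=\hat\theta$. Positive constants $C$ and $c$ may depend on $d$, $k$ and on auxiliary exponents, but never on $L$, $l$, $m$ or $\tau$. The vector $Z$ is standard real normal, and $W$ is an independent standard complex normal vector, with $E|W_i|^2=1$. Thus
\[
\|P\|^2=E|P(W)|^2 .
\]
We write $|P|_2^2=EP(Z)^2$. The squared norm of an array of polynomials is the sum of the squared norms of its entries.

We use three published results. The numbering in Kane's papers is that of the arXiv versions.

\medskip\noindent\textbf{(H) Hypercontractivity} \citep[Chapter 5]{Janson}. For a polynomial of bounded degree in normal variables, all $L^p$ norms, $1\le p<\infty$, are equivalent, with constants free of the dimension. Applying this to a squared norm gives the same statement for polynomials with values in a Hilbert space. In particular, if such a polynomial has $L^2$ norm at most $C$, then for any $b,n>0$ its norm exceeds $\eps^{-b}$ with probability at most $C'\eps^n$.

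\medskip\noindent\textbf{(K1) Non-singular decomposition} \citep[Theorem 6]{K14}. Let $f\in\cP$ with $|f|_2=1$, and let $b,n>0$ and $0<\eps<1/2$. There are $M\le C(d,b,n)$, polynomials $q_1,\dots,q_M\in\cP$ with $|q_i|_2\le1$, and a polynomial $h$ on $\R^M$ of degree at most $d$, such that
\[
|f-h\circ q|_2\le C(d,b,n)\,\eps^n,\qquad \Pr\big(M!\det(DD^T)<\eps^{2b}\big)<\eps^n .
\]
Here $D$ is the $M\times L$ Jacobian of $q$ at $Z$.

\medskip\noindent\textbf{(K2) Strong anticoncentration} \citep[Proposition 6]{K17}. Let $G^0,\dots,G^k$ be polynomial maps of degree at most $d$ from $\R^L$ to Euclidean spaces. Put
\[
\Omega^2=\sum_{\alpha_0,\dots,\alpha_k}\big|\nabla G^0_{\alpha_0}\wedge\dots\wedge\nabla G^k_{\alpha_k}\big|^2,
\]
where the indices run over coordinates and the norm of a wedge is the volume it spans. Then, for $y>2$,
\[
\Pr\Big(\Omega(Z)>y\prod_{j=0}^k|G^j(Z)|\Big)\le C(d,k)\,y^{-1}(\log y)^{k+1}.
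\]

Let $P_j$ be the homogeneous part of $P$ of degree $j$, and let $P_+=P-P(0)$. Since $\|\nabla P\|^2=\sum_jj\|P_j\|^2$,
\begin{equation}\label{grad}
\|P_+\|\le\|\nabla P\|\le\sqrt d\,\|P_+\|.
\end{equation}
For a matrix $F$, Cauchy--Schwarz gives $\|\tr(F\nabla^2P)\|\le\|F\|_F\|\nabla^2P\|$. The operator $\Delta_U$ is nilpotent on $\cP$. Hence, for subspaces $U$ of bounded dimension,
\begin{equation}\label{heat}
\|e^{\pm\Delta_U}P\|\le C\|P\|,\qquad \|e^{\Delta_U}P-P\|\le C\|\Delta_UP\|\le C\|\nabla^2P\|.
\end{equation}
In particular, $c\|J_p\|\le\|A_p\|\le C\|J_p\|$. Define
\[
t_U(P)=\|\mathsf P_{U^\perp}\nabla^2P\|,\qquad t_k(P)=\min_{\dim U\le k}t_U(P).
\]
Both are $d$-Lipschitz functions of $P$. Since $t_U(J_m)^2=\tr(\mathsf P_{U^\perp}S)$, the subspace used by the estimator satisfies $t_V(J_m)=t_k(J_m)$.

\begin{lemma}\label{compare}
If $U$ and $V$ have dimension at most $M$, and $P,Q\in\cP$, then
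\[
\|e^{\Delta_V}P-e^{\Delta_U}Q\|\le C(d,M)\big(t_V(P)+t_U(Q)+\|P-Q\|\big).
\]
\end{lemma}
\begin{proof}
Let $Y=U+V$ and $Y'=Y\cap V^\perp$. Then $\Delta_Y=\Delta_V+\Delta_{Y'}$ and $\|\Delta_{Y'}P\|\le\sqrt M\,t_V(P)$. By \eqref{heat}, $\|e^{\Delta_Y}P-e^{\Delta_V}P\|\le Ct_V(P)$. The same argument applies to $Q$ and $U$, and $\|e^{\Delta_Y}(P-Q)\|\le C\|P-Q\|$.
\end{proof}

\begin{lemma}\label{shift}
For nonzero $P\in\cP$, put $P^Z=(e^{-\Delta/2}P)(Z+\cdot)$. Every positive and negative moment of $\|P^Z\|/\|P\|$ is bounded by a constant depending only on $d$ and the order of the moment.
\end{lemma}
\begin{proof}
Let $Y_{ij}$ be the homogeneous part of degree $j$ of $(e^{-\Delta/2}P_i)(Z+\cdot)$. Then $Y_{ii}=P_i$. The polynomial $e^{-\Delta/2}P_i$ lies in the $i$th Hermite space and has $L^2$ norm $\|P_i\|$, so $E\|Y_{ij}\|^2=\binom ij\|P_i\|^2$. By (H), all moments of
\[
Y=1+\sum_{j<i,\ P_i\ne0}\|Y_{ij}\|/\|P_i\|
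\]
are bounded. We have $(P^Z)_j=P_j+\sum_{i>j}Y_{ij}$. This gives $\|P^Z\|\le CY\|P\|$, and also
\[
\|P_j\|\le\|P^Z\|+Y\sum_{i>j}\|P_i\|.
\]
Downward induction on $j$ yields $\|P\|\le CY^d\|P^Z\|$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}\label{pf:main}

\subsubsection*{Step 1. Reduction and the Bayes rule}

The quantity $r(\pi,\delta)$ is linear in $\pi$, and $r^*$ of a mixture is at least the mixture of the values of $r^*$. It is therefore enough to treat $\pi=\N(\theta_0,\tau^2I)$. Translating $l$ and $m$, we take $\theta_0=0$. Expectations now refer to the joint law of $(\theta,x)$, and $r^*=r^*(\pi)$. Put
\[
\eps^2=\frac1{1+\tau^2},\qquad\rho=1-\eps^2\ge\frac12,\qquad u=\eps x .
\]
Then $u\sim\N(0,I)$ and $\theta\mid x\sim\N(\rho x,\rho I)$. Define
\[
B_p=e^{\Delta/2}\big[p(\rho x+\sqrt\rho\,\cdot\,)\big],\qquad f_p(y)=(e^{-\Delta/2}p)(y/\eps).
\]
By \eqref{hermite}, $E[p(\theta)q(\theta)\mid x]=\langle B_p,B_q\rangle$. Since $\eps^2(1+\rho)=1-\rho^2$,
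\begin{equation}\label{JB}
J_p(w)=f_p(u+\eps w),\qquad B_p(w)=E_Z\,f_p\big(\rho u+\sqrt{1-\rho^2}\,Z+\eps\sqrt\rho\,w\big).
\end{equation}

The Bayes rule and its posterior expected loss are
\[
\omega^B=\frac{\langle B_l,B_m\rangle}{\|B_m\|^2},\qquad\psi=\dist(B_l,\R B_m)^2 .
\]
Thus $r^*=E\psi$ and $r(\pi,\hat\omega_k)-r^*=E\cE$, where $\cE=\|B_m\|^2(\hat\omega_k-\omega^B)^2$.

The inversion $\iota(P)=P/\|P\|^2$ satisfies $\|\iota(P)-\iota(Q)\|=\|P-Q\|/(\|P\|\|Q\|)$. From
\[
\hat\omega_k-\omega^B=\langle A_l-B_l,\iota(B_m)\rangle+\langle A_l,\iota(A_m)-\iota(B_m)\rangle
\]
we obtain
\begin{equation}\label{basic}
\sqrt\cE\le\|A_l-B_l\|+\|A_l\|\,\frac{\|A_m-B_m\|}{\|A_m\|}.
\end{equation}
This inequality uses only the form \eqref{estimator} of the estimator.

Replacing $l$ by $l-a_0m$, with the same $V$, lowers both $\hat\omega_k$ and $\omega^B$ by $a_0$ and leaves their losses unchanged. Rescaling $l$ or $m$ does not change the ratio of the risks. If $l$ is a multiple of $m$, both risks vanish. We may therefore assume
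\begin{equation}\label{normal}
E[l(\theta)m(\theta)]=0,\qquad E\,l(\theta)^2=1,\qquad|f_m|_2=1.
\end{equation}
By \eqref{JB}, $E[l(\theta)\mid x]=B_l(0)$ is obtained from $f_l$ by multiplying its $j$th Hermite component by $\rho^j$. Hence $|f_l|_2\le2^d$.

\subsubsection*{Step 2. First-order expansions}

\begin{lemma}\label{taylor}
If $q\in\cP$ and $|q|_2\le1$, both of the following have norm at most $C\eps^2$ in $L^2(u,Z,W)$:
\begin{gather*}
q(u+\eps W)-q(u)-\eps\nabla q(u)^TW,\\
q\big(\rho u+\sqrt{1-\rho^2}\,Z+\eps\sqrt\rho\,W\big)-q(u)-\eps\nabla q(u)^T(W+\sqrt2Z).
\end{gather*}
\end{lemma}
\begin{proof}
The $L^2$-valued function $F(\alpha,\beta)=q(u\cos\alpha+Z\sin\alpha+\beta W)$ is a trigonometric polynomial in $\alpha$ and a polynomial in $\beta$, each of degree at most $d$. For $|\beta|\le1$,
\[
E|F(\alpha,\beta)|^2=\sum_j\beta^{2j}\frac{E|\nabla^jq(u)|^2}{j!}\le\sum_j\binom dj=2^d .
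\]
Its coefficients, and therefore its first and second derivatives on this range, are bounded in $L^2$ by $C$. Expand about $(0,0)$, and evaluate at $(0,\eps)$ and at $(\arccos\rho,\eps\sqrt\rho)=(\sqrt2\eps,\eps)+O(\eps^3)$.
\end{proof}

For $p\in\{l,m\}$, the lemma places both $J_p$ and $B_p$ within $L^2$ distance $C\eps^2$ of the affine polynomial $f_p(u)+\eps\nabla f_p(u)^Tw$. Together with \eqref{grad} and \eqref{heat}, this gives
\begin{equation}\label{moments}
\begin{gathered}
E\|J_p\|^2+E\|B_p\|^2\le C,\qquad E\|\nabla J_p\|^2+E\|\nabla B_p\|^2\le C\eps^2,\\
E\|\nabla^2J_p\|^2+E\|J_p-B_p\|^2+E\|A_p-B_p\|^2\le C\eps^4 .
\end{gathered}
\end{equation}
Also $\|J_m\|\ge\eps^d\|f_m(u+\cdot)\|$. Lemma \ref{shift}, applied to the unit vector $P=e^{\Delta/2}f_m$, shows that
\begin{equation}\label{negative}
\text{all moments of }\ \eps^d/\|J_m\|\ \text{ are bounded.}
\end{equation}

\subsubsection*{Step 3. A lower bound on the Bayes risk}

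\begin{lemma}\label{lower}
Under \eqref{normal}, $r^*\ge c\,\eps^2$.
\end{lemma}
\begin{proof}
For this proof only, rescale $m$ so that $E\,m(\theta)^2=1$. This does not change $r^*$. For real trigonometric polynomials $a,b$ of degree at most $d$, let $\phi_{a,b}(t)$ be the average over the circle of
\[
s\mapsto\big(a(s)b(s+t)-a(s+t)b(s)\big)^2 .
\]
We claim that there are $c,t_0>0$, depending only on $d$, such that
\begin{equation}\label{wronskian}
\phi_{a,b}(t)\ge c\,t^2\max_{t'}\phi_{a,b}(t')\qquad(0\le t\le t_0).
\end{equation}
If $a$ and $b$ are linearly dependent, both sides vanish. Otherwise we may take them orthonormal, since a change of basis multiplies both sides by the same squared determinant. On the compact set of orthonormal pairs, $\phi_{a,b}$ is bounded, and $\phi_{a,b}(t)/t^2$ converges uniformly, as $t\to0$, to the average of $(ab'-a'b)^2$. This limit is continuous and positive, because the Wronskian of two independent analytic functions is not identically zero. This proves \eqref{wronskian}.

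Let $Z'$ be an independent copy of $Z$. Put $\vartheta_s=\tau(Z\cos s+Z'\sin s)$ and
\[
\mathcal D(\theta,\theta')=l(\theta)m(\theta')-l(\theta')m(\theta).
\]
Apply \eqref{wronskian} to $a(s)=l(\vartheta_s)$ and $b(s)=m(\vartheta_s)$, with $t'$ a quarter turn, and take expectations. The process $\vartheta_s$ is stationary, and its values a quarter turn apart are independent. As $l$ and $m$ are orthonormal under the prior,
\[
E\,\mathcal D(\vartheta_0,\vartheta_t)^2\ge2ct^2\qquad(0\le t\le t_0).
\]

Two conditionally independent posterior draws $(\theta,\theta')$ have the joint law of $(\vartheta_0,\vartheta_t)$ with $\cos t=\rho$, and then $t^2\ge2\eps^2$. Moreover,
\[
\tfrac12E[\mathcal D(\theta,\theta')^2\mid x]=\|B_l\wedge B_m\|^2=\psi\|B_m\|^2 .
\]
The wedge is a Hilbert-valued polynomial in $u$. If $\eps\le\eps_1(d)$, so that $t\le t_0$, then (H) and Cauchy--Schwarz give
\[
c\,\eps^2\le E\|B_l\wedge B_m\|^2\le C\big(E\sqrt\psi\,\|B_m\|\big)^2\le C\,E\psi\;E\|B_m\|^2=Cr^* .
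\]
If $\eps>\eps_1$, keep the prior and reduce the noise variance until, after rescaling, $\eps=\eps_1$. This cannot increase the Bayes risk, so $r^*\ge c\,\eps_1^2$.
\end{proof}

\subsubsection*{Step 4. The local form of the posterior}

The next lemma relates $J_m$, which is computed from the data alone, to $B_m$, which requires the prior. Unlike \eqref{moments}, its error is relative to the local size of the polynomial. This is what makes it useful near the poles.

\begin{lemma}\label{local}
Fix $0<\kappa<1$ and $n\ge1$. There are $C$ and $\eps_0>0$, depending only on $d$, $\kappa$ and $n$, with the following property. If $\eps\le\eps_0$, then outside an event of probability at most $C\eps^n$ there are a subspace $U$ with $\dim U\le C$, and a polynomial $P\in\cP$ that depends on $w$ only through $\mathsf P_Uw$, such that
\[
\|J_m-P\|+\|B_m-e^{\Delta_U}P\|\le\eps^{1-\kappa}\|\nabla P\|+\eps^n .
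\]
\end{lemma}
\begin{proof}
Apply (K1) to $f_m$ with $b=\kappa/(4d)$ and exponent $n+1$. This gives $f_m=h\circ q+f'$ with $|f'|_2\le C\eps^{n+1}$. The formulas \eqref{JB} are linear in $f_m$. By Lemma \ref{taylor} and (H), the contributions of $f'$ to $J_m$ and $B_m$ have norms adding up to at most $\eps^n$, outside an event of probability $C\eps^n$. It remains to treat $h\circ q$. If $M=0$, this is a constant and there is nothing to prove.

Let $D$ be the Jacobian of $q$ at $u$, and put
\[
Q_1=\frac{q(u+\eps W)-q(u)}\eps,\qquad
Q_2=\frac{q\big(\rho u+\sqrt{1-\rho^2}\,Z+\eps\sqrt\rho\,W\big)-q(u)}\eps .
\]
By (K1), Lemma \ref{taylor} and (H), the following hold for all $u$ outside a set of probability $C\eps^n$:
\begin{enumerate}
\item[(i)] $\|D\|_F\le\eps^{-b/M}$ and $M!\det(DD^T)\ge\eps^{2b}$;
\item[(ii)] $Q_1-DW$ and $Q_2-D(W+\sqrt2Z)$ have norm at most $\eps^{1-b}$ in $L^2(Z,W)$.
\end{enumerate}
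Fix such a $u$. For small $\eps$, (i) implies that all $M$ singular values of $D$ lie in $[\eps^{2b},\eps^{-b}]$.

Put $H(y)=h(q(u)+\eps y)$ and $P(w)=H(Dw)$, and let $U$ be the row space of $D$. The contributions of $h\circ q$ to $J_m(W)$ and $B_m(W)$ are $H(Q_1)$ and $E_ZH(Q_2)$. We compare them with
\[
P(W)=H(DW),\qquad e^{\Delta_U}P(W)=E_ZH\big(D(W+\sqrt2Z)\big).
\]
Since $H$ has boundedly many variables and degree at most $d$,
\[
|H(y)-H(y')|\le C\|H_+\|\,|y-y'|\,(1+|y|+|y'|)^{d-1}\qquad(y,y'\in\mathbb C^M).
\]
Use (i), (ii), H\"older's inequality and (H) in the variables $(Z,W)$. Both differences then have norm at most $C\eps^{1-db}\|H_+\|$ in $L^2(W)$, which is the Fischer norm.

On the other hand, take a singular value decomposition of $D$. The Fischer norm is rotation invariant, and a diagonal map rescales mutually orthogonal monomials. Hence
\[
\|\nabla P\|\ge\|P_+\|\ge\eps^{2db}\|H_+\|.
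\]
The two differences therefore add up to at most $C\eps^{1-3db}\|\nabla P\|$. As $3db=3\kappa/4$, this is at most $\eps^{1-\kappa}\|\nabla P\|$ for small $\eps$.
\end{proof}

\subsubsection*{Step 5. The curvature outside $k$ directions}

The subspace $U$ in Lemma \ref{local} is not available to the statistician, and its dimension may be far larger than $k$. The cost of using $V$ instead is measured by
\[
s=\frac{\|\nabla J_m\|}{\|J_m\|},\qquad T=\frac{t_k(J_m)}{\|\nabla J_m\|},
\]
where $T=0$ if $m$ is constant. By \eqref{grad}, both are at most $\sqrt d$.

\begin{lemma}\label{tail}
For every $\kappa>0$, $E[sT^k]\le C\eps^{k+1-\kappa}$.
\end{lemma}
\begin{proof}
Assume that $m$ is not constant. Regard $G^0=J_m$ and $G^1=\dots=G^k=\nabla J_m$ as polynomial maps of $u$, with coordinates taken in an orthonormal basis of $\cP$. Let $a_\alpha$ and $b_\beta$ be the $u$-gradients of the coordinates of $G^0$ and $G^1$. By \eqref{JB}, differentiation in $u$ acts as $\eps^{-1}$ times differentiation in $w$. Thus, for every subspace $Y$ of dimension at most $k$,
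\[
\sum_\alpha|a_\alpha|^2=\eps^{-2}\|\nabla J_m\|^2,\qquad
\sum_\beta\dist(b_\beta,Y)^2=\eps^{-2}t_Y(J_m)^2\ge\eps^{-2}t_k(J_m)^2 .
\]
Adding a vector to a wedge multiplies its volume by the distance from that vector to the span of the preceding ones. In the definition of $\Omega^2$ in (K2), sum successively over the last $k$ indices, starting with the last. Each span involved has dimension at most $k$, so
\[
\Omega\ge\eps^{-(k+1)}\|\nabla J_m\|\,t_k(J_m)^k .
\]
Therefore $\Xi=\eps^{-(k+1)}sT^k$ is at most $\Omega/\prod_j|G^j|$. It is also at most $C\eps^{-(k+1)}$. Integrating the tail bound (K2) up to this value gives $E\,\Xi\le C\big(1+\log(1/\eps)\big)^{k+2}$.
\end{proof}

\subsubsection*{Step 6. Conclusion}

Put $\zeta=\|A_m-B_m\|/\|J_m\|$. By \eqref{basic}, \eqref{heat} and \eqref{moments},
\[
E\cE\le C\eps^4+C\,E\big[\|J_l\|^2\zeta^2\big].
\]
By Lemma \ref{lower}, $\eps^4\le C\eps^2r^*$. Since $\eps\le1/\tau$, the proposition follows from the bounds
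\begin{equation}\label{goal}
E\big[\|J_l\|^2s^2\big]\le Cr^*,\qquad
E\big[\|J_l\|^2(s^2T^2+\zeta^2)\big]\le C\eps^{2\gamma}r^*,
\end{equation}
which we now prove.

Choose $\kappa\in(0,1)$ with $1-\kappa\ge\gamma$ and $(k-1-2\kappa)/k\ge\gamma$, and take $n=4d+8$. By \eqref{moments}, \eqref{negative} and (H), the integrands in \eqref{goal} have $L^2$ norm at most $C\eps^{-2d}$. If $\eps$ is bounded away from zero, \eqref{goal} therefore follows from Lemma \ref{lower}. So let $\eps$ be small.

Let $\cG$ be the event on which the conclusion of Lemma \ref{local} was established and on which, in addition,
\[
\|J_m\|\ge\eps^{d+1},\qquad\|J_l\|^2\le\eps^{-\kappa}.
\]
Its complement has probability at most $C\eps^n$. By Cauchy--Schwarz, the complement contributes at most $C\eps^{n/2-2d}=C\eps^4\le C\eps^2r^*$ to each expectation in \eqref{goal}.

Work on $\cG$, and let $\delta=\eps^{1-\kappa}\|\nabla P\|+\eps^n$ be the error in Lemma \ref{local}. We have $\|\nabla P\|\le\|\nabla J_m\|+\sqrt d\,\delta$ and $\eps^n\le\eps^2\|J_m\|$. For small $\eps$ it follows that
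\begin{equation}\label{delta}
\delta\le C(\eps^{1-\kappa}s+\eps^2)\|J_m\| .
\end{equation}
Since $t_U(P)=0$, Lemma \ref{compare} gives $\|A_m-e^{\Delta_U}P\|\le C(t_k(J_m)+\delta)$. Hence
\begin{equation}\label{zeta}
\zeta\le C\big(sT+\eps^{1-\kappa}s+\eps^2\big).
\end{equation}

Next we show that $s$ can be large only where the Bayes rule itself incurs loss. Put
\[
s_B=\frac{\|(B_m)_+\|}{\|B_m\|}=\dist(1,\R B_m)\le1 .
\]
The operator $e^{\Delta_U}$ commutes with derivatives and has a bounded inverse. Thus Lemma \ref{local} and \eqref{delta} give
\[
\|B_m\|\le C\|J_m\|,\qquad\|\nabla J_m\|\le C\|\nabla B_m\|+C\delta .
\]
Divide the second inequality by $\|J_m\|$, use \eqref{delta}, and absorb the term $C\eps^{1-\kappa}s$. This yields $s\le Cs_B+C\eps^2$.

The triangle inequality for the distance to $\R B_m$ gives $|B_l(0)|\,s_B\le\sqrt\psi+\|(B_l)_+\|$. Consequently,
\[
\|J_l\|\,s_B\le\sqrt\psi+2\|(B_l)_+\|+\|J_l-B_l\| .
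\]
By \eqref{moments} and Lemma \ref{lower},
\begin{equation}\label{weight}
E\big[\|J_l\|^2s^2;\cG\big]\le C(r^*+\eps^2)\le Cr^* .
\end{equation}
This proves the first bound in \eqref{goal}.

Finally, $k\ge2$, and $\|J_l\|^2s^2\le\sqrt d\,\eps^{-\kappa}s$ on $\cG$. H\"older's inequality, \eqref{weight} and Lemmas \ref{tail} and \ref{lower} give
\begin{align*}
E\big[\|J_l\|^2s^2T^2;\cG\big]
&\le E\big[\|J_l\|^2s^2;\cG\big]^{1-2/k}\,E\big[\|J_l\|^2s^2T^k;\cG\big]^{2/k}\\
&\le C\,(r^*)^{1-2/k}\,\eps^{2(k+1-2\kappa)/k}\\
&\le C\,r^*\,\eps^{2(k-1-2\kappa)/k}\le C\,r^*\eps^{2\gamma}.
\end{align*}
Together with \eqref{zeta} and \eqref{weight}, this proves the second bound in \eqref{goal}. \qed

\subsection{Proof of Proposition \ref{pointwise}}\label{pf:pointwise}

Fix $\theta$ and $a$, and put $p=l-am$. Then $\hat\omega_k-a=\langle A_p,A_m\rangle/\|A_m\|^2$. Using \eqref{heat} and $|m(\theta)|\le\|m(\theta+\cdot)\|$,
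\[
|m(\theta)\hat\omega_k-l(\theta)|\le|p(\theta)|+C\,\|J_p\|\,\frac{\|m(\theta+\cdot)\|}{\|J_m\|}.
\]
With $Z=x-\theta$, we have $J_p=[p(\theta+\cdot)]^Z$ and $J_m=[m(\theta+\cdot)]^Z$ in the notation of Lemma \ref{shift}. That lemma and Cauchy--Schwarz bound the mean square of the right side by $C\|p(\theta+\cdot)\|^2$. \qed

\subsection{Proof of Proposition \ref{unfocused}}\label{pf:unfocused}

(a) For $\theta_0\in\R^L$, take $m=1$, $l=|\theta-\theta_0|^2$ and $\pi=\N(\theta_0,\tau^2I)$. The posterior variance of $l$ is $4\rho^3|x-\theta_0|^2+2\rho^2L$. Hence
\[
r^*(\pi)=(4\tau^2+2)\rho^2L\le4\tau^2L .
\]
Now draw $\theta_0$ from $\N(0,b^2I)$. Because $\mathcal Q$ does not depend on $\theta_0$,
\[
E\,\hat\omega_{\mathcal Q}=E\int|y-\theta_0|^2\,\mathcal Q(dy\mid x)\ge E\tr\operatorname{Var}(\theta_0\mid x)=\frac{L(1+\tau^2)b^2}{b^2+1+\tau^2}.
\]
The Bayes rule $\omega^B$ for known $\theta_0$ has mean $L\tau^2$. By Jensen's inequality, the excess risk averaged over $\theta_0$ satisfies
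\[
E(\hat\omega_{\mathcal Q}-\omega^B)^2\ge(E\,\hat\omega_{\mathcal Q}-L\tau^2)^2 .
\]
Letting $b\to\infty$ shows that the supremum over $\theta_0$ of the excess risk is at least $L^2$. Divide by $r^*(\pi)$.

\medskip
(b) Make the reductions of Step 1 above. The flat-prior MELO has the form \eqref{estimator} with $A_p=\mathcal KB_p$, where
\[
\mathcal KP=\exp\big(\eps\,u^T\nabla+\eps^2\Delta/2\big)\big[P(\cdot/\sqrt\rho)\big].
\]
On $\cP$, the operators $u^T\nabla$ and $\Delta$ lower the degree and have norms at most $\sqrt d\,|u|$ and $d\sqrt L$. With $\xi=\eps(|u|+\sqrt L)$, it follows that
\[
\|\mathcal K^{\pm1}-I\|_{op}\le C\xi(1+\xi)^d .
\]
For fixed $x$, apply \eqref{basic} with $l$ replaced by $p=l-\omega^Bm$. This leaves $\cE$ unchanged, and $\|B_p\|^2=\psi$. Therefore
\[
\cE\le C\xi^2(1+\xi)^{4d+2}\,\psi .
\]
By Gaussian concentration, $|u|\le\sqrt L+4\sqrt{\log(1/\eps)}$ except with probability at most $\eps^8$. When this holds, the assumption $L\le\tau^2$ gives
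\[
\xi^2\le C(L+\log\tau)/\tau^2\le C .
\]
This event thus contributes at most $C(L+\log\tau)\tau^{-2}r^*$ to $E\cE$. All moments of $\xi$ and of $\psi\le\|B_l\|^2$ are bounded. The exceptional event therefore contributes at most $C\eps^4\le C\tau^{-2}r^*$, by Lemma \ref{lower}. \qed

\subsection{Proof of Proposition \ref{estimated}}\label{pf:estimated}

Condition on $\hat\Sigma$, and make the reductions of Step 1. Thus $\hat\Sigma=I+\Gamma$. The choice of its square root is immaterial, by rotation invariance. Put $\eta=\|\Gamma\|_{op}$, and write $\lesssim$ for an inequality up to a constant times a power of $\Lambda$ that depends only on $d$. Tildes denote quantities computed with $\hat\Sigma$. Then $\tilde J_p=\mathcal K_2\mathcal K_1J_p$, where
\[
\mathcal K_1=\exp\big(-\tfrac12\tr(\Gamma\nabla^2)\big),\qquad\mathcal K_2P=P(\hat\Sigma^{1/2}\,\cdot\,).
\]
On the homogeneous part of degree $j$, the operator $\mathcal K_2$ acts as $(\hat\Sigma^{1/2})^{\otimes j}$. Both operators and their inverses therefore have norms $\lesssim1$. Since $\|\hat\Sigma^{1/2}-I\|_{op}\le\eta$, we also have $\|\mathcal K_2P-P\|\lesssim\eta\|\nabla P\|$.

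Let $Y$ be a subspace attaining $t_k(P)$. Splitting $\Gamma=\Gamma\mathsf P_Y+\Gamma\mathsf P_{Y^\perp}$ gives
\[
\|\mathcal K_1P-P\|\lesssim\|\tr(\Gamma\nabla^2P)\|\le\sqrt k\,\eta\|\nabla^2P\|+\|\Gamma\|_F\,t_k(P).
\]
Consequently,
\[
\|\tilde J_p-J_p\|\lesssim\eta\|\nabla J_p\|+t_k(J_p).
\]
Apply Lemma \ref{compare} and the Lipschitz property of $t_k$ to the denominator, and \eqref{heat} to the numerator. We obtain
\[
\|\tilde A_m-A_m\|\lesssim(\eta s+sT)\|J_m\|,\qquad
\|\tilde A_l-A_l\|\lesssim\eta\|\nabla J_l\|+\|\nabla^2J_l\| .
\]
Also $\|\tilde A_l\|\lesssim\|J_l\|$ and $\|J_m\|\lesssim\|\tilde A_m\|$. Now \eqref{basic}, \eqref{moments}, \eqref{goal} and Lemma \ref{lower} give
\[
E[\tilde\cE\mid\hat\Sigma]\lesssim\eps^4+\eta^2\eps^2+E\big[\|J_l\|^2(\zeta^2+s^2T^2)\big]+\eta^2E\big[\|J_l\|^2s^2\big]\lesssim(\eps^{2\gamma}+\eta^2)\,r^* .
\]
Take the expectation over $\hat\Sigma$. \qed

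\subsection{Proof of Proposition \ref{sharp}}\label{pf:sharp}

(a) Each prior $\N(\theta_0,\tau^2I)$ has Bayes risk $\tau^2/(1+\tau^2)$. If $\theta_0\sim\N(0,b^2I)$, the average of $r(\N(\theta_0,\tau^2I),\delta)$ is at least $(b^2+\tau^2)/(1+b^2+\tau^2)$. This tends to one as $b\to\infty$.

\medskip
In (b) and (c), $l=1$ and $m=|\theta|^2-\lambda^2$ for some $\lambda\ge0$. Here $S=4I$, so $\dim V=k$. With $F(a,v)=a/(a^2+v)$, we have
\[
\hat\omega_k=F(a,v),\qquad\omega^B=F(a',v'),\qquad\|B_m\|^2=a'^2+v',\qquad\psi=\frac{v'}{a'^2+v'},
\]
where
\begin{align*}
a&=|x|^2-\lambda^2-L+2k,&v&=4|x|^2+2L,\\
a'&=\rho^2|x|^2-\lambda^2+\rho L,&v'&=4\rho^3|x|^2+2\rho^2L .
\end{align*}

(b) Take $L=1$ and $k=\lambda=0$. Then $\psi\le C/(1+x^2)$, so $r^*\le C/\tau$. The event $|x|\le1/2$ has probability at least $c/\tau$. On it, $\hat\omega_0\le0$ and $\omega^B\ge c$, so $\cE\ge c$. Hence $E\cE\ge c\,r^*$.

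\medskip
(c) Take $L=k+1$ and $\lambda=\tau^{1-1/k}$, so that $\lambda^k\tau^{-k-1}=\tau^{-2}$. Put $y=\rho|x|$. We have $(y^2-\lambda^2)^2\le C(a'^2+v')$ and $v'\le C(y+\lambda)^2$. Since also $\psi\le1$,
\[
\psi\le\frac C{1+(y-\lambda)^2}.
\]
The density of $y$ is at most $Cy^k\tau^{-k-1}$, so the region $y\le2\lambda$ contributes at most $C\tau^{-2}$ to $r^*$. The region $y>2\lambda$ contributes at most $C\,Ey^{-2}\le C\tau^{-2}$, because $L\ge3$. Hence $r^*\le C\tau^{-2}$.

The shell $\big||x|-\lambda\big|\le1/2$ has probability at least $c\tau^{-2}$. As $\tau\to\infty$, we have $\lambda\to\infty$ and $\lambda/\tau\to0$. Uniformly on the shell,
\[
|a|\le\lambda+O(1),\qquad v=(4+o(1))\lambda^2,\qquad a'-a=2+o(1),\qquad v'-v=o(1).
\]
On the segment from $(a,v)$ to $(a',v')$,
\[
\partial_aF=\frac{v-a^2}{(a^2+v)^2}\ge c\lambda^{-2},\qquad\partial_vF=O(\lambda^{-3}).
\]
Thus $|\hat\omega_k-\omega^B|\ge c\lambda^{-2}$ and $\cE\ge c\lambda^{-2}$ on the shell. It follows that
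\[
E\cE\ge c\lambda^{-2}\tau^{-2}\ge c\,\tau^{-2(1-1/k)}\,r^* ,
\]
which is the assertion. \qed

\end{document}
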